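\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ddr}{\,\mathrm{d}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{A short proof of the smoothing formula for frequency recovery from sketched data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beraha, Favaro and Sesia estimate the frequency of a symbol from a hashed sketch by averaging an oracle distribution over a normalized random measure. Their central theorem identifies this average as an explicit mixture of Binomial distributions. We give a short, self-contained proof, valid for every L\'evy density they allow and every pairwise independent hash family. The oracle distribution follows from one conditioning step. Its average follows from one identity for a single atom in a bucket, applied twice, with no need to find the law of the random measure inside that bucket. We also examine their claim that the resulting estimator is unbiased and optimal among linear estimators. We prove it for the Dirichlet process, show that it is false in general, and give the correct coefficients for all normalized random measures.
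\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A count-min sketch \citep{CM05} stores a data set as a short vector of counters, each shared by many symbols. The counter of a symbol overstates its frequency, and a statistical model can suggest how much to discount it. \citet{BFS25}, henceforth BFS, do this in two stages. They compute the conditional law of the frequency as if the data distribution $P$ were known (their Theorem~1). They then average that law over a normalized random measure $P$ and over the hash function (their Theorem~3). We regard this second result, the \emph{smoothing formula}, as their main theorem, since all their smoothed estimators are derived from it. Our aim is to prove it from first principles with as little work as possible.

\subsection{Problem statement}

Let $h$ be a random map from an alphabet $\mathbb S$ to $[J]=\{1,\dots,J\}$. We assume it is strongly universal: the values $h(s)$, $s\in\mathbb S$, are uniform on $[J]$ and pairwise independent. For data $X_1,\dots,X_n$ and a query $X_{n+1}$, put
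\[
C_j=\sum_{i=1}^n I[h(X_i)=j],\qquad f_{X_{n+1}}=\sum_{i=1}^n I[X_i=X_{n+1}].
\]
One observes the sketch $\mathbf C_J=(C_1,\dots,C_J)$ and the query's bucket $h(X_{n+1})$, and must infer $f_{X_{n+1}}$.

\subsection{Related works}

\citet{Cai18} treated the Dirichlet process by restricting it to a bucket, and \citet{Dol21} did the same for the normalized inverse Gaussian process. \citet{Dol23} derived the Dirichlet posterior by direct calculation and wrote it as a Binomial mixture. \citet{BFS24} computed posteriors under Poisson--Kingman priors.

The only earlier proof of the general smoothing formula that we know is in Appendices~B.1.1 and~B.4.1 of BFS. It obtains the oracle law as a ratio of multinomial expressions for the entire sketch. It then invokes the restriction property of normalized random measures, moves the restricted measure to $[0,1]$, and replaces the base measure of the random bucket by its mean $1/J$. That replacement occurs inside a nonlinear functional, so it needs a further argument. Finally, it quotes the law of a size-biased weight from \citet[Lemma~1]{Pit03}, which comes from \citet[Theorem~2.1]{PPY92} and presupposes a density for the total mass.

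Our tools are classical. The use of the equation of \citet{Mec67} to study a size-biased weight, including our final change of variables, follows \citet{PPY92}. Identifying an infinitely divisible law from its size-biased version is Steutel's method; see \citet{AGK19}. Our orthogonality argument is familiar from laws of large numbers for a continuum of random variables \citep{AlN95,Uhl96}, and \citet{Sun98} showed that pairwise and mutual independence nearly coincide in that setting.

\subsection{Main contributions}

Our first contribution is a proof of Theorems~1 and~3 of BFS at full generality. Conditioning on the bucket labels of the observations removes the multinomial calculation. A single identity, Lemma~\ref{lem:atom}, then replaces the restriction property, the transfer to $[0,1]$, the averaging of the base measure, and the quoted size-biasing theorem. It also shows that the density in the statement exists. The lemma uses only Bessel's inequality and the Mecke equation, whose short proof we include.

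Our second contribution concerns Theorem~4 of BFS, on unbiasedness and linear optimality. That statement cannot be proved at full strength, because it is false. We give a counterexample and a corrected statement, and we prove the original claim for the Dirichlet process. The smoothing formula does not depend on this part.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the oracle law, Section~\ref{sec:smooth} treats smoothing and linear estimation, and Section~\ref{sec:disc} has closing remarks. Appendix~\ref{app:main} is the complete proof of the smoothing formula. Appendix~\ref{app:linear} proves the results on linear estimators.

\section{Preliminary results}\label{sec:prelim}

\subsection{Statistical framework}

Let $P=\sum_s p_s\delta_s$ be a discrete distribution on $\mathbb S$. Given $P$ and $h$, the variables $X_1,\dots,X_{n+1}$ are i.i.d.\ from $P$. Write
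\[
\mathbb S_j=\{s:h(s)=j\},\qquad q_j=\sum_{s\in\mathbb S_j}p_s,\qquad
P_j=\sum_{s\in\mathbb S_j}\frac{p_s}{q_j}\,\delta_s\quad(\text{if }q_j>0),
\]
and $\Bin(r;c,v)=\binom cr v^r(1-v)^{c-r}$.

\subsection{The oracle distribution}

\begin{theorem}[BFS, Theorem 1]\label{thm:oracle}
Fix $P$ and $h$, and condition on an event $\{\mathbf C_J=\mathbf c,\ h(X_{n+1})=j\}$ of positive probability. The observations in bucket $j$ are then i.i.d.\ from $P_j$, and $f_{X_{n+1}}$ takes the value $r\in\{0,\dots,c_j\}$ with probability
\begin{equation}\label{eq:oracle}
\pi_j(r;P,h)=\sum_{s\in\mathbb S_j}\frac{p_s}{q_j}\,\Bin\Big(r;c_j,\frac{p_s}{q_j}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. To interpret \eqref{eq:oracle}, draw a symbol $s$ from $P_j$ and let $V_j=p_s/q_j$ be its weight within the bucket. Then
\begin{equation}\label{eq:mix}
\pi_j(r;P,h)=\E[\Bin(r;c_j,V_j)\mid P,h].
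\end{equation}

\section{Smoothed frequency estimation}\label{sec:smooth}

\subsection{Outline of the approach}

By \eqref{eq:mix}, averaging the oracle law amounts to finding the law of $V_j$. This variable depends on two numbers only: the mass of one atom, and the mass of the rest of its bucket. We therefore study that pair directly.

\subsection{Background on normalized random measures}

Let $\mathbb S$ be a Borel space with a non-atomic probability measure $G_0$, and let $\theta>0$. Let $\rho\ge0$ be a measurable function on $(0,\infty)$ with
\[
\int_0^\infty\rho(x)\ddr x=\infty,\qquad
\psi(u):=\int_0^\infty(1-e^{-ux})\rho(x)\ddr x<\infty\quad(u>0).
\]
Take a Poisson process $\eta=\{(W_k,S_k)\}_{k\ge1}$ with intensity $\nu(\mathrm dx,\mathrm ds)=\theta\rho(x)\ddr x\,G_0(\mathrm ds)$. The completely random measure (CRM) $\sum_kW_k\delta_{S_k}$ has distinct locations $S_k$. Its total mass $T$ has Laplace transform $e^{-\theta\psi}$ and lies in $(0,\infty)$ almost surely. We write $P\sim\mathrm{NRM}(\theta,G_0,\rho)$ for $P=\sum_k(W_k/T)\delta_{S_k}$.

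We shall use the Mecke equation, proved in Appendix~\ref{app:mecke}: for measurable $H\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{z\in\eta}H(z,\eta\setminus\{z\})=\int\E[H(z,\eta)]\,\nu(\mathrm dz).
\end{equation}

The hash function is independent of $\eta$. Expectations are taken first over $h$, with the countably many atoms held fixed, and then over $\eta$.\footnote{For such averages to be defined, $\Pr[h(s_1)=j_1,\dots,h(s_m)=j_m]$ is understood to be measurable in $(s_1,\dots,s_m)$. By a monotone class argument, the iterated average then gives a joint law for $\eta$, the values $h(S_k)$, and the values $h(s)$ at fixed symbols. We never need $s\mapsto h(s)$ to be measurable; see \citet{HS06} on this issue.}

\subsection{Smoothed estimation with normalized random measures}

Fix $j\in[J]$. Put $\lambda=\theta/J$, and let $T_j=\sum_{k:h(S_k)=j}W_k$ be the mass in bucket $j$.

\begin{theorem}[BFS, Theorem 3]\label{thm:smooth}
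Let $P\sim\mathrm{NRM}(\theta,G_0,\rho)$. Then $T_j$ is distributed as the total mass of a CRM with jump intensity $\lambda\rho(x)\ddr x$, and it has a density $f_{T_j}$. For every sketch $\mathbf c$ and every $r\in\{0,\dots,c_j\}$,
\begin{equation}\label{eq:smooth}
\pi_j(r):=\E[\pi_j(r;P,h)]=\int_0^1\Bin(r;c_j,v)f_{V_j}(v)\ddr v,
\end{equation}
where
\begin{equation}\label{eq:fV}
f_{V_j}(v)=\frac{\theta}{J}\,v\int_0^\infty t\,\rho(tv)\,f_{T_j}(t(1-v))\ddr t
\end{equation}
is the density of $V_j$.
\end{theorem}

Appendix~\ref{app:smooth} deduces the theorem from two choices of $\varphi$ in the following lemma.

\begin{lemma}\label{lem:atom}
For every measurable $\varphi\ge0$ on $(0,\infty)\times[0,\infty)$,
\begin{equation}\label{eq:atom}
\E\sum_{k:h(S_k)=j}\varphi(W_k,T_j-W_k)=\lambda\int_0^\infty\E[\varphi(x,T_j)]\,\rho(x)\ddr x.
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:atom}. Pairwise independence suffices because one random variable can be correlated with only countably many pairwise independent events, and $G_0$ gives no mass to a countable set.

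\subsection{Unbiasedness and optimality}\label{sec:linear}

The smoothed estimator is the mean $c_j\E[V_j]$ of \eqref{eq:smooth}. Being the mean, it is unbiased and minimizes squared error \emph{under the law $\pi_j$}, for every $\rho$. Theorem~4 of BFS makes a stronger claim, about the joint law of $P$, $h$ and the data. It asserts that $\beta=\E[V_j]$ minimizes
\[
\mathrm{cMSE}(\beta)=\E[(\beta C_j-f_{X_{n+1}})^2\mid h(X_{n+1})=j]
\]
and is unbiased, meaning $\E[\beta C_j-f_{X_{n+1}}\mid h(X_{n+1})=j]=0$. The correct coefficients are weighted means of $V_j$.

\begin{proposition}\label{prop:linear}
Let $P\sim\mathrm{NRM}(\theta,G_0,\rho)$ and $n\ge1$. The unique unbiased coefficient and the unique minimizer of $\mathrm{cMSE}$ are, respectively,
\begin{equation}\label{eq:betas}
\beta_{\mathrm u}=\frac{\E[q_j^2V_j]}{\E[q_j^2]},\qquad
\beta_*=\frac{\E[(q_j^2+(n-1)q_j^3)V_j]}{\E[q_j^2+(n-1)q_j^3]}.
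\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The argument in Appendix~B.4.2 of BFS takes $P_j$ to keep its prior law after conditioning on $C_j$ and on $h(X_{n+1})=j$. Both carry information about $q_j$, which may in turn carry information about $P_j$.

\subsection{Examples}\label{sec:examples}

Both examples are worked out in Appendix~\ref{app:examples}.

\paragraph{The Dirichlet process.} For $\rho(x)=e^{-x}/x$, the variable $V_j$ is $\mathrm{Beta}(1,\lambda)$ and independent of $q_j$. Hence
\[
\beta_{\mathrm u}=\beta_*=\E[V_j]=\frac{J}{\theta+J},
\]
and Theorem~4 of BFS holds.

\paragraph{The normalized stable process.} Take $\rho(x)=(2\pi)^{-1/2}x^{-3/2}$ and $J=2$. For all $\theta>0$ and $n\ge1$,
\begin{equation}\label{eq:counter}
\E[V_j]=\frac12,\qquad \beta_{\mathrm u}=\frac23,\qquad \beta_*=\frac{7n+1}{10n+2}\ge\frac23,
\end{equation}
so the smoothed estimator is neither unbiased nor optimal. The case $n=1$ is easy to see. The query equals $X_1$ with probability $1/2$ and shares its bucket with probability $3/4$, so a collision is a true match with probability $2/3$.

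\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:smooth} uses the Poisson process and the hash family only through \eqref{eq:atom}, together with finiteness of the total mass and distinctness of the atoms. To extend the smoothing formula to another way of assigning symbols to buckets, it is enough to check that identity.

The bias in \eqref{eq:counter} is not peculiar to the stable process. Put $a=\Pr[X_1=X_2]>0$. Pairwise independence gives $\E[q_j^2V_j]=a/J$ and $\E[q_j^2]=a/J+(1-a)/J^2$. Thus $\beta_{\mathrm u}=Ja/(1+(J-1)a)$, which tends to $1$ as $J\to\infty$. For a normalized generalized Gamma process of index $\alpha\in(0,1)$, Equation~(14) of BFS gives $\E[V_j]\le1-\alpha$, so the smoothed estimator is biased downward for all large $J$. We have not studied whether the coefficients \eqref{eq:betas} do better under the stratified absolute error used in their experiments.

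\appendix

\section{Proof of the smoothing formula}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Condition further on all the labels $h(X_1),\dots,h(X_{n+1})$. Each label concerns one observation, so the observations stay independent, and those labelled $j$ have law $P_j$. The query equals $s\in\mathbb S_j$ with probability $p_s/q_j$. Given this, each of the $c_j$ data points labelled $j$ matches it independently with probability $p_s/q_j$, and no other data point can. This gives \eqref{eq:oracle} for every labelling compatible with the conditioning event, and hence for the event itself. \qed

\subsection{Proof of Equation \eqref{eq:mecke}}\label{app:mecke}

This is the textbook argument \citep[Chapter~4]{LP17}. Since $\nu$ is $\sigma$-finite, we may assume that $H(z,\cdot)=0$ for $z$ outside a set $A$ with $b=\nu(A)\in(0,\infty)$. Write $\eta=\eta'\cup\{Y_1,\dots,Y_N\}$. Here $\eta'$ is the part outside $A$, $N$ is Poisson with mean $b$, the $Y_i$ have law $\nu(\cdot\cap A)/b$, and all of these are independent. By symmetry, the left side of \eqref{eq:mecke} is
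\[
\sum_{m\ge1}m\Pr[N=m]\;\E\big[H(Y_m,\eta'\cup\{Y_1,\dots,Y_{m-1}\})\big].
\]
As $m\Pr[N=m]=b\Pr[N=m-1]$, this is the right side. \qed

\subsection{Proof of Lemma~\ref{lem:atom}}\label{app:atom}

By monotone convergence we may take $\varphi$ bounded. Apply \eqref{eq:mecke} with $H((x,s),\eta)=\E_h\big[I[h(s)=j]\,\varphi(x,T_j)\big]$, where $T_j$ is computed from the configuration $\eta$. Removing an atom of bucket $j$ lowers $T_j$ by its mass, so the left side of \eqref{eq:atom} equals
\begin{equation}\label{eq:step}
\theta\int_0^\infty\!\int_{\mathbb S}\E\big[I[h(s)=j]\,\varphi(x,T_j)\big]\,G_0(\mathrm ds)\,\rho(x)\ddr x.
\end{equation}
By strong universality, the variables $Z_s=I[h(s)=j]-1/J$ are orthogonal in $L^2$, with norms at most $1$. For each $x$, Bessel's inequality gives
\[
\sum_{s\in\mathbb S}\big(\E[Z_s\,\varphi(x,T_j)]\big)^2\le\E[\varphi(x,T_j)^2]<\infty.
\]
So $\E[Z_s\,\varphi(x,T_j)]=0$ outside a countable set of symbols, which is $G_0$-null. The inner integral in \eqref{eq:step} is therefore $\E[\varphi(x,T_j)]/J$. \qed

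\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $L(u)=\E[e^{-uT_j}]$ for $u>0$. With $\varphi(x,y)=xe^{-u(x+y)}$, Lemma~\ref{lem:atom} reads
\[
-L'(u)=\lambda\psi'(u)L(u).
\]
Since $L(0+)=1$ and $\psi(0+)=0$, we get $L=e^{-\lambda\psi}$, which is the asserted law of $T_j$. Also $\Pr[T_j=0]=L(\infty)=0$, because $\psi(\infty)=\int\rho=\infty$. Thus every bucket has positive mass almost surely, and $\pi_j(r;P,h)$ and $V_j$ are well defined.

Given $\eta$ and $h$, the draw defining $V_j$ selects atom $k$ of bucket $j$ with probability $W_k/T_j$, and then $V_j=W_k/T_j$. So for measurable $g\ge0$, the lemma with $\varphi(x,y)=\frac{x}{x+y}\,g\big(\frac{x}{x+y},x+y\big)$ reads
\[
\E[g(V_j,T_j)]=\lambda\,\E\int_0^\infty\frac{x}{x+T_j}\;g\Big(\frac{x}{x+T_j},\,x+T_j\Big)\rho(x)\ddr x.
\]
If $g(v,t)=I[t\in B]$ with $B$ Lebesgue-null, the integral in $x$ vanishes. Hence $T_j$ has a density $f_{T_j}$. Now write the expectation on the right as an integral against $f_{T_j}(y)\ddr y$, and substitute $(x,y)=(tv,t(1-v))$, whose Jacobian is $t$. This shows that $(V_j,T_j)$ has density
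\begin{equation}\label{eq:joint}
\lambda\,v\,t\,\rho(tv)\,f_{T_j}(t(1-v)),\qquad 0<v<1,\quad t>0.
\end{equation}
Integrating out $t$ gives \eqref{eq:fV}, and taking expectations in \eqref{eq:mix} gives \eqref{eq:smooth}. \qed

\section{Further details on linear estimators}\label{app:linear}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:prop}

Put $D_j=\E[V_j\mid P,h]=\sum_{s\in\mathbb S_j}(p_s/q_j)^2$. Given $P$ and $h$, the event $\{h(X_{n+1})=j\}$ has probability $q_j$ and is independent of the sketch. Given also this event and the sketch, $f_{X_{n+1}}$ has mean $C_jD_j$, by Theorem~\ref{thm:oracle}. Since $\Pr[h(X_{n+1})=j]=1/J$,
\begin{align*}
\E[\beta C_j-f_{X_{n+1}}\mid h(X_{n+1})=j]&=J\,\E[q_jC_j(\beta-D_j)],\\
\mathrm{cMSE}(\beta)-\mathrm{cMSE}(0)&=J\,\E[q_jC_j^2(\beta^2-2\beta D_j)].
\end{align*}
Insert the Binomial moments $\E[C_j\mid P,h]=nq_j$ and $\E[C_j^2\mid P,h]=nq_j+n(n-1)q_j^2$, and replace $D_j$ by $V_j$ using the tower property. The first expression then vanishes only at $\beta_{\mathrm u}$. The second is a strictly convex quadratic with minimum at $\beta_*$. \qed

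\subsection{Details for the examples}\label{app:examples}

We first check that $(V_j,T_j)$ is independent of $R=T-T_j$. Removing an atom of bucket $j$ does not change $R$. The proof of Lemma~\ref{lem:atom} therefore goes through with a factor $I[R\in B]$ inside both expectations, so \eqref{eq:atom} holds conditionally on any event $\{R\in B\}$ of positive probability. Appendix~\ref{app:smooth} then gives the same density \eqref{eq:joint} under each such conditioning, which proves the independence.

\paragraph{The Dirichlet process.} Here $\psi(u)=\log(1+u)$, so $T_j$ is $\mathrm{Gamma}(\lambda,1)$ and \eqref{eq:joint} factors as
\[
\lambda(1-v)^{\lambda-1}\cdot\frac{t^{\lambda-1}e^{-t}}{\Gamma(\lambda)}.
\]
We recover the classical fact that $V_j$ is $\mathrm{Beta}(1,\lambda)$ and independent of $(T_j,R)$, hence of $q_j=T_j/(T_j+R)$. Both ratios in \eqref{eq:betas} reduce to $\E[V_j]=1/(1+\lambda)$.

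\paragraph{The normalized stable process.} Here $\psi(u)=\sqrt{2u}$. So $T_j$ has the law of $\lambda^2/\xi^2$ with $\xi$ standard normal, and $f_{T_j}(t)=\lambda(2\pi)^{-1/2}t^{-3/2}e^{-\lambda^2/(2t)}$. By \eqref{eq:fV},
\[
f_{V_j}(v)=\frac{\lambda^2}{2\pi}\,v^{-1/2}(1-v)^{-3/2}\int_0^\infty t^{-2}e^{-\lambda^2/(2t(1-v))}\ddr t
=\frac1{\pi\sqrt{v(1-v)}}.
\]
This is the $\mathrm{Beta}(1/2,1/2)$ density, whose first three moments are $1/2$, $3/8$ and $5/16$. It does not depend on $J$, and the case $J=1$ gives $\E\sum_sp_s^2=1/2$ and $\E\sum_sp_s^3=3/8$.

Now let $J=2$. The masses $T_1$ and $T_2$ are independent, so $q_j$ has the law of $\xi_1^2/(\xi_1^2+\xi_2^2)$ for independent standard normals $\xi_1,\xi_2$. This is again $\mathrm{Beta}(1/2,1/2)$, so $\E[q_j^2]=3/8$ and $\E[q_j^3]=5/16$. Strong universality gives
\begin{align*}
\E[q_j^2V_j]&=\E\sum_{s\in\mathbb S_j}p_s^2=\frac12\,\E\sum_sp_s^2=\frac14,\\
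\E[q_j^3V_j]&=\E\sum_{s,s'\in\mathbb S_j}p_s^2\,p_{s'}
=\frac12\,\E\sum_sp_s^3+\frac14\,\E\sum_sp_s^2(1-p_s)=\frac7{32}.
\end{align*}
Substituting these four values in \eqref{eq:betas} proves \eqref{eq:counter}. \qed

\end{document}
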